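# Finite-Time Quantized Coordination over Directed Networks: Sublinear Time and the Critical Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that can compute exact averages in finite time can train a model without a central server. We ask how long such an average takes on an unknown strongly connected digraph with $N$ agents, $M$ one-way links, diameter $D$, and $B$ bits per link and round. We give a deterministic protocol that needs none of $N$, $M$, $D$ and stops with the exact average after
$$\tilde O\Big(D+\sqrt{N/B}+\min\{\sqrt M,\,N^{2/3}\}/B\Big)$$
rounds. To our knowledge it is the first exact protocol for this setting with a sublinear dependence on $N$. We also prove that a protocol that never errs, and is given only a loose bound on the diameter, needs $\tilde\Omega((ND/B)^{1/3})$ rounds. For such protocols on sparse networks, $N/D^2$ bits per message are therefore necessary and sufficient for averaging in diameter time, up to logarithmic factors. Over two-way links one bit suffices. Finally, we bound the total communication time of online distributed learning.

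## I. Introduction

In federated learning a fusion center averages the updates of all agents. Fully distributed methods must obtain this average from peer-to-peer messages, often over links that carry few bits and work in one direction only.

Bastianello, Rikos and Johansson [1] replace the fusion center with a *finite-time quantized coordination* (FTQC) protocol, which is run to completion after each gradient step. Their algorithm tracks a time-varying optimum as centralized gradient descent does, up to the quantization error. The guarantee counts gradient steps, so its value depends on the time spent in coordination. A recent accelerated variant leaves the analysis of this cost to future work [2].

With two-way links the cost is small, since a breadth-first tree can be built and used in $\tilde O(D)$ rounds [3]. With one-way links, the known protocols are much slower. FTQC relies on random walks [4], whose hitting times on digraphs can be exponential in $D$. The best general bound we know of is $\tilde O(D+N/B)$, obtained by flooding all inputs. Kuhn and Oshman [5] showed that $\Omega(N/B)$ rounds are necessary for exact counting when agents broadcast without knowing their out-links.

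The agents of [1], however, can address each of their out-links. We study how much this ability is worth. Our contributions are as follows.

1. We design a deterministic protocol with the running time stated in the abstract (Theorem 1). With one-bit messages it takes $\tilde O(D+\sqrt N)$ rounds on sparse digraphs and $\tilde O(D+N^{2/3})$ rounds on all digraphs.
2. We show that on sparse digraphs $K$ learning iterations in dimension $n$ take $\tilde O(K(D+n/B)+\sqrt{KN/B})$ rounds (Corollary 1). The first term is the cost of a fusion center with a known routing tree.
3. We prove a polynomial lower bound that allows arbitrary messages and local computation (Theorem 2). Together with Theorem 1, it locates the bandwidth needed for diameter-time coordination at $N/D^2$ (Corollary 2).

*Outline.* Section II states the model. Section III develops the protocol and Section IV analyzes it. Section V proves the lower bound.

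*Notation.* In the digraph $\mathcal G=(\mathcal V,\mathcal E)$, a link $(u,v)$ carries messages from its tail $u$ to its head $v$. We write $d(u,v)$ for the directed distance and $d_v^+$ for the out-degree. Logarithms are binary, and rounding acts on each coordinate. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log N$, and presuppose that the word length $w$ below is $O(\log N)$.

## II. Problem Formulation

The agents wish to track $x_k^*=\arg\min_{x\in\mathbb R^n}\sum_{v}f_{v,k}(x)$, where only agent $v$ knows $f_{v,k}$. From a common starting point, the method of [1] performs
$$q_v=\Big\lfloor \frac{x_k-\alpha\hat\nabla f_{v,k}(x_k)}{\Delta}\Big\rfloor,\qquad x_{k+1}=\Delta\Big\lfloor\frac1N\sum_{v}q_v\Big\rfloor. \tag{1}$$
Here $\alpha$ is the step-size, $\Delta$ the quantization level, and $\hat\nabla$ a stochastic gradient.

The *coordination problem* is to have every agent output $\lfloor\frac1N\sum_v q_v\rfloor$, given inputs $q_v\in\mathbb Z^n$. An output is final. We call a protocol *exact* if it gives a wrong output with probability zero. Its running time may be random.

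**Assumption 1 (Network).** The digraph is fixed, simple and strongly connected, with $N\ge2$. Agents have distinct $w$-bit identifiers. Each agent can tell its in-links apart and addresses its out-links by local *port* numbers, without knowing where they lead.

**Assumption 2 (Communication).** Agents start together and work in synchronous rounds. In a round each link carries $B\ge1$ bits from tail to head. Input entries have absolute value at most $2^w$. The agents know $w$, $B$ and $n$.

**Assumption 3 (Costs).** Each $f_{v,k}$ is $\underline\lambda$-strongly convex and $\bar\lambda$-smooth. Moreover $\|x_{k+1}^*-x_k^*\|\le\sigma$, and $\mathbb E\|\hat\nabla f_{v,k}(x_k)-\nabla f_{v,k}(x_k)\|\le\tau$.

Assumption 3 is used only in Corollary 1. Unlike FTQC, our protocol uses identifiers, and it is not given a diameter bound.

## III. Algorithm

### A. Challenges

*(i) No acknowledgments.* An agent cannot ask an out-neighbor whether it leads toward the aggregator. Instructions for all agents may have to cross a single link, which takes $\Omega(N/B)$ rounds.

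*(ii) Duplicates.* A value sent on all ports arrives quickly, but it is counted an unknown number of times.

*(iii) Termination.* The aggregator must be certain that no distant agent is missing.

We address (i) by collecting the inputs at a few *landmarks* through local operations. This split into a local and a global part follows Kutten and Peleg [6]. We address (ii) by measuring how often each landmark is counted and dividing its value by that number. For (iii) we count links, one distance layer at a time.

### B. Building blocks

A *record* is a string of $O(w)$ bits. A *step* is a block of $O(w)$ rounds in which each link carries $B$ records. Initially each agent sends its identifier and the port number on each out-link. Every routine runs for a number of steps fixed by its parameters, whether or not it succeeds.

The first routine is the pipelined flooding of [7], [8], with $B$ records per step. Agents issue distinct records. For each record $a$ it has seen, an agent keeps a pair $(d,a)$, where $d$ is the smallest hop count seen. It sorts the pairs lexicographically. In step $t$ it forwards the pair in position $p$ if $d+\lceil p/B\rceil=t$. Both terms are nondecreasing along the list, so at most $B$ pairs qualify.

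**Lemma 1 (Flooding).** Run this rule on any subgraph. If at most $L$ records are issued by agents that can reach $v$, then after $h+\lceil L/B\rceil$ steps $v$ holds every record issued within distance $h$, with its exact distance.

*Proof.* The *true list* of $v$ consists of all records that can reach $v$, with their exact distances. If $(d,a)$ has position $p$ in it, put $t_v(a)=d+\lceil p/B\rceil$. We show by induction on $t$ that every true pair with $t_v(a)=t$ is stored before step $t$ and sent in step $t$.

Storage is clear if $d=0$. Otherwise let $u$ precede $v$ on a shortest path from the issuer. Every record before $a$ in the true list of $u$ is also before $a$ in that of $v$. Hence $t_u(a)<t$, and $u$ has already sent the pair.

It follows that all true pairs preceding $(d,a)$ at $v$ are stored before step $t$. No other stored pair precedes it, because stored distances are never too small. So it has position $p$ and is sent. ∎

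Next, each agent $v$ selects an out-link $(v,\pi(v))$, its *pointer*. A *basin* is a weakly connected component of the pointers. It contains exactly one cycle. Its *anchor* is the agent of that cycle with the least identifier. We merge basins by redirecting a path from the anchor, in the spirit of Lovász's parallel branching algorithm [9].

**Lemma 2 (Pointers).** For any integer $T\ge1$, in $O(wT)$ steps the agents can choose pointers whose number of basins satisfies
$$\beta\le 1+\frac NT+\min\Big\{\frac{M}{TB},\ \frac{N}{\sqrt{TB}}\Big\}.$$

*Proof.* Every agent starts with its first port. We run $w$ phases of type I and then $w$ phases of type II. A basin $C$ is *small*

- in type I, if $|C|\le T$ and at most $TB$ links end in $C$;
- in type II, if $|C|\le s:=\lfloor\min\{T,\sqrt{TB}\}\rfloor$.

Each phase has three parts.

*Census.* Each agent notifies the head of its pointer. Agent $v$ then issues one record with its identifier, its degrees and $|\pi^{-1}(v)|$, and one record for each pointer into $v$. These are flooded along the pointers for $3T$ steps.

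An agent receives records only from its own basin. Using the numbers $|\pi^{-1}(v)|$, it can check whether they describe a set closed under $\pi$ and $\pi^{-1}$. If they do, that set is its basin. A small basin issues at most $2T$ records, all within distance $T$ of its anchor. By Lemma 1 the anchor learns the basin and its own role. No other agent concludes that it anchors a small basin.

*Map.* For a small basin $C$, let $R$ be the set of agents reachable from the anchor by paths inside $C$. A *link record* names the tail, port and head of a link, and is issued by the head.

In type I, every agent issues the records of all its in-links.

In type II, the anchor first sends the member list of $C$ on all its ports. An agent that finds itself on a received list forwards that list once, on all ports. All of $R$ has the list after $s\lceil s/B\rceil\le2T$ steps. Agents of $R$ then issue records only for in-links with tail in $C$, of which there are at most $s^2\le TB$.

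In both types, $2T$ steps of flooding along the pointers bring these records to the anchor. They include all links from $R$ into $C$. The anchor can therefore compute $R$, and any port of $R$ without a record leads out of $C$. If $C\ne\mathcal V$, such a port exists by strong connectivity.

*Redirection.* The anchor chooses a simple path in $R$ from itself to such a port. It sends the list of ports along this path, pipelined, in at most $2T$ steps. Each agent on the path adopts its listed port as its pointer.

Now every pointer path from $C$ meets the chosen path and then leaves $C$. Basins that are not small keep their pointers. Thus each new basin is a union of old ones. Unless there was only one basin, each new small basin contains at least two old small basins. So each phase at least halves the number of small basins.

Initially there are at most $N/2<2^w$ basins. After $w$ phases of one type, either a single basin is left or none is small. In the latter case, type I leaves at most $N/T+M/(TB)$ basins, and type II leaves at most $N/T+N/\sqrt{TB}$. The number of basins never increases, and the bound follows. ∎

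Basins can be deep. The next routine cuts them, using a one-way version of the ruling-set construction of [10].

**Lemma 3 (Landmarks).** Given pointers with $\beta$ basins and an integer $H\ge1$, in $O(wH)$ steps the agents can select at most $\beta+5N/H$ landmarks such that every pointer path meets one within $(2w+1)H$ hops.

*Proof.* Call the agents of $\pi^H(\mathcal V)$ *tall*. They are found by passing signals along the pointers for $H$ steps. The map $\pi$ preserves tallness. Call $u$ a *child* of $\pi(u)$.

A tall agent with no tall child is not on a cycle, and it ends a pointer path of $H+1$ distinct agents. These paths are disjoint for different such agents, so there are at most $N/H$ of them. Tall agents have on average one tall child, so at most $N/H$ have two or more. Make all agents of these two kinds landmarks.

Let $P$ be the set of remaining tall agents. The pointers within $P$ form disjoint paths and cycles. There are at most $\beta$ cycles. Each path begins at the head of a landmark's pointer, so there are at most $2N/H$ paths.

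All agents of $P$ start as candidates. For each bit position $j$ and each $e\in\{0,1\}$ in turn, candidates whose $j$th identifier bit is $e$ send a signal $H$ hops forward within $P$. A candidate with the opposite bit withdraws if it receives a signal. The survivors also become landmarks.

Distinct survivors differ in some bit, so they are more than $H$ hops apart. A component with $m$ agents thus has at most $1+m/H$ survivors. This gives the stated count.

Senders survive the turn in which they send. Hence after $i$ turns each agent of $P$ has a candidate at most $iH$ hops behind it within $P$. Suppose that $\pi^H(v),\dots,\pi^{(2w+1)H}(v)$ all lie in $P$. Predecessors in $P$ are unique, so one of them is a survivor. If they do not all lie in $P$, one of them was already a landmark. ∎

### C. Algorithm

Algorithm 1 is run once, and Algorithm 2 is then run for each sum. The integer $K\ge1$ is the planned number of sums. A larger $K$ lengthens the setup and shortens each sum.

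---

**Algorithm 1: Setup.** For $H=1,2,4,\dots$, with $T=KH$, run the following stage.

1. *Local structure.* Choose pointers by Lemma 2 and landmarks by Lemma 3.
2. *Regions.* Flood the least identifier for $H$ steps. Agents that hear none smaller than their own are *leaders*, and also become landmarks. Leaders start breadth-first searches of depth $H$. An agent joins the *region* of the first search to reach it, breaking ties by identifier. It records its depth $\delta(v)$, relays only that search, and announces its region and depth. For the rest of the stage, messages between different regions are ignored and unreached agents are silent. A leader broadcasts along its search tree.
3. *Distances.* Landmarks flood their identifiers for $H+9T$ steps. Each leader takes the first $9TB$ pairs $(d_a,a)$ with $d_a\le H$ in its list, or all of them if there are fewer, and broadcasts them. Let $A$ be this set of landmarks.
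4. *Schedule.* Each $a\in A$ wakes at time $H-d_a$, unless it is already awake. An agent that wakes causes its sleeping out-neighbors to wake one step later. This stops at time $H$. Agents announce their waking times $\phi(v)$. A link $(u,v)$ in the region is *tight* if $\phi(v)=\phi(u)+1$.
5. *Calibration.* Run the wave (2) below, with $y_a$ the $a$th unit vector of $\mathbb R^A$ and $y_v=0$ for $v\notin A$. The leader broadcasts its result $(\hat\mu_a)_{a\in A}$.
6. *Test.* Run Algorithm 2 on the vectors $g_v$ with entries, for $0\le j\le H$,
$$g_v[j]=d_v^+\,\mathbf 1\{\delta(v)=j\}-\#\{\text{in-neighbors of }v\text{ in its region at depth }j\}.$$
If the result is zero, the leader *accepts* and its region ends the setup.

**Algorithm 2: Sum.** Treat the positive and negative parts of the inputs separately.

1. Each non-landmark adds its input to the sums from its non-landmark children in its region, and sends the result along its pointer. Each landmark $a$ forms its total $X_a$ in the same way.
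2. Each $a\in A$ with $\hat\mu_a>0$ sets $y_a=X_a/\hat\mu_a$. All other agents set $y_v=0$. Run the wave (2).
3. The leader rounds its result to the nearest integer vector and broadcasts it.

---

In a *wave*, each awake agent computes
$$z_v=\operatorname{fl}\Big(y_v+\sum_{(u,v)\text{ tight}}z_u\Big), \tag{2}$$
where $\operatorname{fl}$ rounds down to $3w+4$ significant bits. Agent $v$ sends the $j$th block of $B$ coordinates on all ports in step $\phi(v)+j$. Only receivers need to know which links are tight. A wave in dimension $n$ takes at most $H+\lceil n/B\rceil$ steps.

Dividing by a measured weight is familiar from consensus with row-stochastic matrices [11]. Floating-point path counts are used in [12].

Fix a region $U$ with leader $r$. Let $\mu_a$ be the number of tight paths from $a$ to $r$. Let $S$ consist of the agents whose pointer path stays in $U$ up to its first landmark $a$, where $a\in A$ and $\mu_a>0$. Since $r\in A$ and $\mu_r=1$, we have $r\in S\subseteq U$.

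**Lemma 4 (Exact partial sum).** In every stage, Algorithm 2 returns $\sum_{v\in S}q_v$ to the region in $O(wH+n/B)$ steps.

*Proof.* Line 1 is a pipelined summation in a forest of depth at most $(2w+1)H$. The wave and the broadcast take $O(H+n/B)$ steps.

A tight path is determined by its set of agents, so there are at most $2^N$ tight paths. All nonzero numbers in (2) therefore lie between $2^{-O(N+w)}$ and $2^{O(N+w)}$. Since $N\le2^w$, each fits in a record.

Each rounding multiplies a coordinate by a factor in $[1-2^{-3w-3},1]$, and a tight path has at most $N$ agents. Unrolling (2) for nonnegative $y$ gives
$$\theta\sum_a\mu_ay_a\le z_r\le\sum_a\mu_ay_a,\qquad\theta:=1-2^{-2w-3}.$$
Applied to the calibration, this gives $\theta\mu_a\le\hat\mu_a\le\mu_a$. Let $\Sigma\le2^{2w}$ be a coordinate of the sum over $S$ of nonnegative inputs. The corresponding coordinate of $z_r$ lies in $[\theta\Sigma,\Sigma/\theta]$. It is within $1/4$ of $\Sigma$, so rounding recovers $\Sigma$. ∎

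### D. Alternative implementations

*Mass transfer.* Push-sum [13] and mass splitting [4] need no identifiers, but their speed is governed by a random walk. Deterministic mass merging gives polynomial, superlinear time bounds [14].

*Sketches.* Sketches based on minima are insensitive to duplicates [15]. They use about $\varepsilon^{-2}$ values for relative error $\varepsilon$, so they do not improve on flooding for exact sums.

*Broadcast protocols.* Kuhn and Oshman [5] compute functions such as the minimum in $\tilde O(D+\sqrt{N/B})$ rounds without knowing $D$, and prove this nearly optimal in their model. The expression resembles ours, but counting takes $\Omega(N/B)$ rounds in that model, and its lower bounds do not cover addressable out-links. With unrestricted messages, Di Luna and Viglietta [16] count in a linear number of rounds, even in anonymous dynamic digraphs with leaders.

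## IV. Convergence Analysis

We first show that a stage cannot accept by mistake.

**Lemma 5 (Termination).** A leader accepts if and only if $S=\mathcal V$.

*Proof.* Let $U_j$ be the set of agents at depth $j$ in the region. If $U_j\subseteq S$, then
$$\sum_{v\in S}g_v[j]=\#\{\text{links from }U_j\text{ to }\mathcal V\setminus S\}. \tag{3}$$
By Lemma 4, the leader accepts when $S=\mathcal V$.

Conversely, suppose it accepts. We have $U_0=\{r\}\subseteq S$. If $U_j\subseteq S$, then (3) puts all out-neighbors of $U_j$ in $S$, and these include $U_{j+1}$. By induction $S=U$, and no link leaves $U$. Strong connectivity gives $U=\mathcal V$. ∎

**Theorem 1 (Coordination time).** Let Assumptions 1 and 2 hold, and put
$$T_K=KD+\sqrt{KN/B}+\frac{\min\{\sqrt M,\,N^{2/3}\}}{B}.$$
All agents finish Algorithm 1 together, after $O(w^2T_K)$ rounds. Each later call of Algorithm 2 gives every agent the exact sum of the inputs in $O(w^2T_K/K+wn/B)$ rounds.

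*Proof.* By Lemma 5, an accepting leader has all agents in its region and in $S$. Hence all agents finish in the same stage, and later sums are exact by Lemma 4.

Consider a stage with $T\ge T_K$. Then $H\ge D$, so there is one leader $r$ and its region is $\mathcal V$. Also
$$\frac NT\le\frac NH=\frac{KN}{T}\le TB,\qquad \min\Big\{\frac M{TB},\frac N{\sqrt{TB}}\Big\}\le TB .$$
By Lemmas 2 and 3 there are at most $2+7TB\le9TB$ landmarks, including $r$. By Lemma 1 they all belong to $A$, with $d_a=d(a,r)$. Every agent $v$ that wakes thus satisfies
$$\phi(v)=\min_{a\in A}\{H-d(a,r)+d(a,v)\}\ge H-d(v,r).$$
If $v$ is on a shortest path from a landmark to $r$, then $v$ wakes and equality holds. These paths are therefore tight. So all $\mu_a$ are positive, $S=\mathcal V$, and $r$ accepts.

The last stage consequently has $T\le2T_K$. A stage takes $O(wT)$ steps, each of $O(w)$ rounds, and $T$ doubles from stage to stage. This gives the setup time. Lemma 4 with $H\le2T_K/K$ gives the time per sum. ∎

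An extra input coordinate equal to $1$ yields $N$, and hence the average. Taking $K=n=1$ gives the bound in the abstract. Its last term is at most $\sqrt{N/B}$ whenever $B\ge\min\{M/N,N^{1/3}\}$.

**Corollary 1 (Online learning).** Let Assumptions 1–3 hold, including the input bound for the vectors in (1), and let $0<\alpha<2/\bar\lambda$. Then $K$ iterations of (1) take $O(w^2T_K+wKn/B)$ rounds in total. With $\zeta=\max\{|1-\alpha\underline\lambda|,|1-\alpha\bar\lambda|\}$, they satisfy
$$\mathbb E\|x_k-x_k^*\|\le\zeta^k\|x_0-x_0^*\|+\frac{\sigma+\alpha\tau+2\Delta\sqrt n}{1-\zeta}.$$

*Proof.* The time follows from Theorem 1. The error estimate follows the argument of [1, Proposition 1]. An exact gradient step on the mean cost contracts the distance to $x_k^*$ by $\zeta$. The drift, the gradient errors and the two roundings add at most $\sigma$, $\alpha\tau$ and $2\Delta\sqrt n$ in mean. Summing the geometric series completes the proof. ∎

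## V. Lower Bound

We now show that a polynomial dependence on $N$ cannot be avoided.

**Theorem 2 (Lower bound).** There is an absolute constant $c_0$ with the following property. Let $N\ge2$, $n=1$ and $w\ge3\log N$, and let the integers $D,T$ satisfy
$$c_0\log^2N\le D\le T,\qquad c_0\,BT^3\log^2N\le ND .$$
Consider a protocol, possibly randomized, that is exact on all $N$-agent networks with in- and out-degrees at most $4$ and diameter at most $c_0T$. Then there is such a network of diameter at most $D$ on which, with all inputs zero, some agent has no output after $T$ rounds with probability greater than $1/2$. This holds even if agents know the identifiers of all their neighbors.

In particular, the agents may be told $N$ and any diameter bound of at least $c_0T$.

The construction combines long paths with shallow trees, as in [17]. Each path has many exits, and an agent beyond one exit cannot see whether the neighboring branches are also exits. A few places with many exits can then imitate a normal network while other agents stay out of reach. To arrange this we use the spread lemma of Frankston, Kahn, Narayanan and Park [18, Theorem 1.6 and Section 2], which builds on [19].

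**Lemma 6 (Spread lemma).** There is an absolute constant $c_1$ with the following property. Let $W$ be a random subset of a finite set $X$, with $|W|\le\Gamma$ for some $\Gamma\ge2$. Suppose $\Pr(J\subseteq W)\le p^{|J|}$ for all $J\subseteq X$. Select each element of $X$ independently with probability $\min\{1,c_1p\log\Gamma\}$. With probability at least $1/2$, the selection contains a possible value of $W$.

*Proof of Theorem 2.* Put
$$m=\lfloor D/4\rfloor,\qquad h=\lceil T/m\rceil,\qquad \ell=2h+1 .$$
Let $Q=2^b$ be the least power of two with $Q\ge(4c_1+1)\ell\log^2N$, and let $\Gamma=2QTB+2$. For large $c_0$ the hypotheses give
$$8Q\le hm\le2T,\qquad 2b\le m,\qquad \log(\Gamma+1)\le T, \tag{4}$$
and they make $\Gamma T/N$ smaller than any prescribed constant.

**Step 1: the networks.** A *gate with key* $s\in\{0,1\}^b$ is the part of the complete binary out-tree of depth $b$ formed by the path from the root to leaf $s$ and the children of the agents on that path. Leaf $s$ is the *exit*. Each gate has a *chain*, which is a directed path of $m$ agents. The off-path agent at depth $j$ has a single out-link, to the $j$th agent of the chain.

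A *lane* consists of $\ell$ gates in cyclic order, with each chain linked at its end to the root of the next gate. Moving from one root to the next within the lane takes $m+2$ hops. The keys of a lane are distinct. Let $\Omega$ be the set of all such key sequences.

For $\omega\in\Omega^\Gamma$, the network $\mathcal G_\omega$ has the following parts.

- It has $\Gamma$ lanes, where lane $\gamma$ has keys $\omega_\gamma$.
- For each key $s$ it has a *collector*, a balanced binary in-tree with leaves $(s,1),\dots,(s,\Gamma)$. An exit with key $s$ in lane $\gamma$ is linked to $(s,\gamma)$.
- It has a *hub*. This consists of a balanced binary in-tree from the collector roots to an agent $r$, and a balanced binary out-tree from $r$ with a link to every gate root and every collector leaf.

These parts have $O(\Gamma T)$ agents. Enlarge the hub by short paths from its out-tree to its in-tree, keeping both balanced, until there are exactly $N$ agents. All degrees are at most $2$, and the diameter is at most $2m+O(\log N)\le D$.

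Identifiers and port numbers follow a fixed rule. A lane agent is named by its lane, its gate position, and its place in the complete tree or in the chain. Allowing chains of any length up to $N$, at most $N^3$ names are needed.

Suppose, for a contradiction, that on every $\mathcal G_\omega$ with zero inputs, $r$ outputs by round $T$ with probability at least $1/2$. Fix a random string for each identifier so that this happens for at least half of all $\omega$, and so that the protocol makes no error. This is possible by averaging, since there are finitely many instances and each error event has probability zero.

Classify these $\omega$ by two data: the messages sent from the collectors to the hub in rounds $1,\dots,T$, and the number of exits attached to each collector. By (4) there are at most $2^{2QTB}$ classes. Some class $\mathcal R$ therefore satisfies
$$|\mathcal R|\ge2^{-2QTB-1}|\Omega|^\Gamma. \tag{5}$$
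Up to round $T$ the hub behaves identically for all $\omega\in\mathcal R$, and $r$ outputs $0$.

**Step 2: freezing some lanes.** We use the standard device of fixing a maximal set of biased coordinates, as in [20]. Let $\omega$ be uniform on $\mathcal R$, and put $p=2/|\Omega|$. Choose a maximal set $F$ of lanes for which some value $\eta$ has $\Pr(\omega_F=\eta)\ge p^{|F|}$. The empty set satisfies this inequality, so $F$ exists. By (5), $|F|\le2QTB+1<\Gamma$. Call the other lanes *free*.

Let $\mathcal R'=\{\omega\in\mathcal R:\omega_F=\eta\}$, and now let $\omega$ be uniform on $\mathcal R'$. By maximality, any assignment to $j$ free lanes has probability at most $p^j$.

Let $\Omega_s$ be the set of key sequences that contain $s$, and define
$$W_s(\omega)=\{(\gamma,\omega_\gamma):\gamma\text{ free},\ \omega_\gamma\in\Omega_s\}.$$
This random set satisfies the hypotheses of Lemma 6, with $X=\{\text{free lanes}\}\times\Omega_s$. The sizes $|W_s(\omega)|$ are constant on $\mathcal R'$, and their sum over $s$ is $\ell(\Gamma-|F|)>0$.

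**Step 3: one template per lane serves all collectors.** A *template* is a sequence of distinct keys with one of its $\ell$ positions left blank. If it does not contain $s$, it *offers* to collector $s$ the sequence obtained by filling the blank with $s$. Each element of $\Omega_s$ is offered to $s$ by exactly one template.

Give each free lane an independent uniform template. There are $\ell|\Omega|/(Q-\ell+1)$ templates. Each element of $X$ is thus offered to $s$ with probability
$$p'=\frac{Q-\ell+1}{\ell|\Omega|}\ge(b+1)\,c_1p\log\Gamma,$$
where we used $(b+1)\log\Gamma\le2\log^2N$.

Suppose first that the elements were offered independently, each with probability $p'$. Applying Lemma 6 to $b+1$ independent selections shows that the offers would contain some $W_s(\omega)$, $\omega\in\mathcal R'$, with probability at least $1-1/(2Q)$.

Replacing independent offers by a template, one lane at a time, cannot lower this probability. To see this, fix the offers in all other lanes. Each $W_s(\omega)$ has at most one element per lane. So either success is already certain, or it means that the offer in this lane meets a certain set $J\subseteq\Omega_s$. That event has probability exactly $p'|J|$ for a template, and at most $p'|J|$ for independent offers.

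By a union bound over the $Q$ collectors, we can fix the templates so that, for every $s$, there is $\omega^s\in\mathcal R'$ with all of $W_s(\omega^s)$ offered to $s$.

**Step 4: a network with a hidden input.** Build $\mathcal G'$ with the same hub and collectors, and with keys $\eta$ in the lanes of $F$. Build a free lane $\gamma$, whose template is blank at position $t$, as follows.

- Gates other than $t$ use the keys of the template. Gate $t$ is the complete binary tree.
- Leaf $s$ of gate $t$ is linked to $(s,\gamma)$ if $W_s(\omega^s)$ has an element in lane $\gamma$. Call such a leaf *attached*.
- The other leaves of gate $t$, and the exits of all other gates, are linked one-to-one to the first agents of chain $t$.
- Chains $t+1,\dots,t+h$ are shortened to $b$ agents each. Chain $t$ is lengthened so that the lane keeps its number of agents.

By (4), shortening releases $h(m-b)\ge4Q$ agents, and completing the tree uses fewer than $2Q$. Chain $t$ thus has more than $2Q\ge Q+\ell$ agents, which is enough for the redirected links. Finally, join the last agents of the lengthened chains by a balanced binary tree with links in both directions.

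The network $\mathcal G'$ has $N$ agents and degrees at most $4$. Every agent is reachable from $r$. Every agent of a free lane reaches either a collector or the end of its lengthened chain. From there it reaches the attached leaves of every free lane. By Step 2 at least one leaf is attached, so $\mathcal G'$ is strongly connected. Lanes have $O(T)$ agents, so its diameter is at most $c_0T$.

Give input $N$ to the last agent of one lengthened chain, and input $0$ to all others. The correct output is $1$.

**Step 5: the hub sees no difference.** Consider an attached leaf $s$ in a free lane $\gamma$. The sequence $\omega^s_\gamma$ is the template with its blank filled by $s$.

Disregard the links that leave the hub. Since $hm\ge T$, an agent that reaches this leaf within $T$ hops either lies on its path in gate $t$, or lies in the gates and chains $t-h,\dots,t-1$. In the second case it is neither an exit nor the root of gate $t-h$. All these agents have the same identifiers, inputs, ports and neighbors in $\mathcal G'$ as in $\mathcal G_{\omega^s}$. The same is true of the lanes in $F$ and of collector $s$ itself.

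We can now induct on the rounds up to $T$. As long as the hub has received the messages that define $\mathcal R$, it sends the messages that it sends in every network of $\mathcal R$. As long as it does so, each collector $s$ behaves as in $\mathcal G_{\omega^s}$, and so sends the next message that defines $\mathcal R$. Hence $r$ outputs $0$ in $\mathcal G'$, which contradicts exactness. ∎

**Corollary 2 (Critical bandwidth).** Let $n=1$, $w=\lceil3\log N\rceil$ and $c_0\log^2N\le D\le\sqrt N$.

(a) If $B\ge N/D^2$, exact coordination takes $O(D\log^2N)$ rounds on every digraph of diameter at most $D$ with $M=O(N)$. If $D\le N^{1/3}$, the condition on $M$ can be dropped.

(b) Let $\kappa\ge1$ be an integer. Suppose a protocol is exact on all $N$-agent networks, and finishes within $\kappa D$ rounds with probability at least $1/2$ on those with degrees at most $4$ and diameter at most $D$. Then
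$$B>\frac{N}{c_0\,\kappa^3D^2\log^2N}.$$

*Proof.* In (a) we have $\sqrt{N/B}\le D$. If $M=O(N)$, then $\sqrt M/B=O(D)$. If $D\le N^{1/3}$, then $N^{2/3}/B\le D$. So $T_1=O(D)$, and Theorem 1 applies. Part (b) is Theorem 2 with $T=\kappa D$. ∎

**Remark 1.** The proof of Theorem 2 only uses that the protocol distinguishes average $0$ from average $1$. With costs $f_v(x)=\frac12(x-q_v)^2$, it therefore applies to any learning algorithm that stops with a guaranteed error below $1/2$.

## VI. Conclusions and Future Directions

Addressable out-links make exact averaging possible with a sublinear dependence on the number of agents, on every strongly connected digraph. Without a tight diameter bound, sparse networks can replace a fusion center in diameter time precisely when messages have about $N/D^2$ bits or more.

Three questions remain open. Below the critical bandwidth, the optimal time on sparse networks lies between $(ND/B)^{1/3}$ and $\sqrt{N/B}$, up to logarithmic factors. We do not know whether the last term of $T_K$ is needed on dense networks. Finally, Theorem 2 does not cover protocols that may err with small probability or that are told the exact diameter.
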